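# Lower Bounds for Template-Based Piecewise Affine Regression in Three and Four Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template-based piecewise affine regression asks whether $K$ data points can be fit, within a tolerance, by $q$ affine functions whose domains are polyhedra with $h$ prescribed facet normals. Berger and Sankaranarayanan showed that it can be solved by enumerating $O(K^{qh})$ tuples of regions. We study how far the exponent $qh$ can be reduced for scalar outputs. For every $q\ge3$ and every large $h$, we construct a template in $\mathbb R^3$ for which monotone circuits, a model that includes this enumeration, need size $K^{\Omega(qh)}$. This bound is unconditional. Neither three dimensions nor three pieces can be replaced by two: we give algorithms and monotone circuits with exponent $O(q)$ in the plane, and $O(\sqrt h)$ for two pieces in $\mathbb R^3$. Finally, for $q\ge6$ and large $h$, we reduce the detection of cliques of size $\Omega(qh)$ to regression with a template in $\mathbb R^4$, and to regression with boxes in dimension $h/2$. If detecting $k$-cliques needs time $n^{\Omega(k)}$, no algorithm improves the exponent in these two cases by more than a constant factor.

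## 1. Introduction

A piecewise affine (PWA) model explains input–output data by a few affine functions, each valid on its own region. In the template-based version (TPWA) of Berger and Sankaranarayanan (2023), the user fixes $h$ facet normals, and the regression chooses the offsets of the $q$ regions and the affine functions. They prove NP-hardness by a reduction whose dimension grows with the data. For a fixed template, they bound the complexity by $O(K^{qh})$.

Their applications have only two input variables. One may therefore hope that, in low dimension, a finer template costs much less than this bound suggests. We show that this is true in the plane, but fails in $\mathbb R^3$ for monotone computation and, under a standard assumption, in $\mathbb R^4$ for all algorithms. The table summarizes the results for linear templates, scalar outputs and large $h$ (Section 3).

| Template | Pieces | Exponent of $K$ | Model |
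|---|---|---|---|
| any, in $\mathbb R^2$ | any $q$ | at most $7q+1$ | algorithms and monotone circuits |
| any, in $\mathbb R^3$ | $q=2$ | $O(\sqrt h)$ | algorithms and monotone circuits |
| worst, in $\mathbb R^3$ | $q\ge3$ | $\Theta(qh)$ | monotone circuits |
| worst in $\mathbb R^4$, or boxes in $\mathbb R^{h/2}$ | $q\ge6$ | $\Theta(qh)$ | monotone circuits; all algorithms if $k$-Clique needs time $n^{\Omega(k)}$ |

The lower bounds come from one construction (Section 4), which turns a constant fraction of the $qh$ offsets into variables of a constraint system.

### 1.1. Related work

Lauer (2015) showed that PWA regression without templates is NP-hard, but polynomial in $K$ for fixed dimension and number of modes. For TPWA regression, we know of no published hardness result beyond NP-hardness.

The closest results concern geometric covering. Bringmann et al. (2019) show that covering $n$ points by $k$ out of $n$ halfspaces takes time $n^{O(\sqrt k)}$ in $\mathbb R^3$, and give a conditional $n^{\Omega(k)}$ lower bound in $\mathbb R^4$. That problem chooses a single polyhedron. Our two-piece algorithm follows their use of planarity, and our main theorem shows that, for monotone computation, the square root disappears with a third piece. Herrera and Pérez-Lantero (2026) prove a conditional $n^{\Omega(k)}$ bound, in each fixed dimension $d\ge2$, for covering blue points by $k$ boxes that avoid red points. Each of these bounds is linear in one parameter. Ours are linear in the product of the number of regions and the number of facets.

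Subexponential algorithms for 3-SAT have recently been announced (see Herrera and Pérez-Lantero, 2026, §2), so we do not use the Exponential Time Hypothesis.

We borrow several tools. Forbidding a pair of values by a point that one of four objects must cover goes back to Marx (2005). We use the monotone expanders of Bourgain and Yehudayoff (2013), from which Dujmović et al. (2016) obtained expanders that can be drawn on three pages. Lemma 14 is a special case of the lifting method of Garg et al. (2018), in its sunflower form (Lovett et al., 2022; de Rezende and Vinyals, 2025). We include a proof but claim no novelty for it.

### 1.2. Approach at a glance

Suppose that two facets with offsets $u$ and $v$ meet, and place a data point nearby, where their linear forms equal $a$ and $b$. If the facets belong to one region whose function cannot fit the point, then $u<a$ or $v<b$. If they belong to two regions, one of which must cover the point, then $u\ge a$ or $v\ge b$. Thus, facets that meet can be made to interact.

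The facets of one polyhedron in $\mathbb R^3$ interact along a planar graph. Now take a cone over an $m$-gon. By perturbing its offsets, we can make any noncrossing family of pairs and triples of facets meet near the apex, as if drawn on a page. Three cones that cross facet by facet give three pages on a common spine, which is enough to draw an expander. With more pieces, we use two families of thin cones that cross like a grid.

The main difficulty is that every region may use every normal of the template. A region could cut off its apex with a normal meant for another region, and so escape its constraints. Our layouts are arranged to prevent this.

## 2. Problem Statement

We write $[m]=\{1,\dots,m\}$. A *template* is here a rational linear map $p:\mathbb R^d\to\mathbb R^h$ with nonzero *rows* $p^1,\dots,p^h$. Its regions are $H(c)=\{x:p(x)\le c\}$. The box template is $p(x)=[x;-x]$. We allow offsets $+\infty$, which changes nothing on finite data. Repeating a row does not change the regions, so a construction may use fewer than $h$ rows.

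**Problem 1 (TPWA regression).** Given $(x_k,y_k)\in\mathbb R^d\times\mathbb R$ for $k\in[K]$, and $\epsilon>0$, decide whether there are regions $H_1,\dots,H_q$ of the template and affine functions $f_1,\dots,f_q$ such that
$$\forall k\ \exists i:\ x_k\in H_i,\qquad\text{and}\qquad \forall k,i:\ x_k\in H_i\Rightarrow|y_k-f_i(x_k)|\le\epsilon. \tag{1}$$

We call a solution a *fit*. The template and $q$ are fixed. Multiplicative constants may depend on them, but constants in exponents are absolute.

Adding data can only destroy a fit, which suggests the following model.

**Definition 2 (Monotone circuit for a pool).** Fix $\epsilon$ and a list of $K$ data points, the *pool*. A monotone circuit for the pool has binary AND and OR gates and one input bit per point. It outputs $1$ exactly when the points with bit $1$ have no fit. Its size is its number of gates, including inputs.

The circuit may depend arbitrarily on the pool, so all linear programs on the pool are solved for free. The enumeration of Berger and Sankaranarayanan is such a circuit. It states that, for each of the $O(K^{qh})$ tuples of regions, some selected point is uncovered or some region contains a selected infeasibility certificate. A certificate is a set of at most $d+2$ points that no affine function fits. The size is $O(K^{qh+1}+K^{h+d+2})$.

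## 3. Computational Complexity

**Theorem 3 (Three dimensions).** There are constants $\gamma>0$ and $h_0$ with the following property. For all $q\ge3$ and $h\ge h_0$, there are a template $p:\mathbb R^3\to\mathbb R^h$ and arbitrarily large pools for which every monotone circuit has size at least $K^{\gamma qh}$.

With one more dimension, we obtain a reduction that applies to all algorithms.

**Theorem 4 (Four dimensions, and boxes).** Let $q\ge6$, $h\ge48$ and $k=\lfloor q/6\rfloor\lfloor h/16\rfloor$. There is a template $p:\mathbb R^4\to\mathbb R^h$ such that:

(a) $k$-Clique on $n$-vertex graphs reduces in time $O(n^2)$ to Problem 1 with $K=\Theta(n^2)$ points with $O(\log K)$-bit entries;

(b) there are arbitrarily large pools whose monotone circuits have size at least $K^{k/2-o(1)}$.

Both statements also hold for the box template in $\mathbb R^d$, with $h=2d$.

**Corollary 5.** Assume that, for some $\beta>0$ and all large $k$, $k$-Clique cannot be solved in time $O(n^{\beta k})$. Then, for the templates of Theorem 4 and large $qh$, Problem 1 cannot be solved in time $O(K^{\beta\lfloor q/6\rfloor\lfloor h/16\rfloor/2})$.

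The next two results show that Theorem 3 needs both three dimensions and three pieces. They are proved in Appendix E.

**Theorem 6 (The plane).** For every template in $\mathbb R^2$, Problem 1 can be solved in time $O(K^{7q+1})$, and by monotone circuits of that size.

**Theorem 7 (Two pieces).** For $q=2$ and every template in $\mathbb R^3$, Problem 1 can be solved in time $K^{O(\sqrt h)}$, and by monotone circuits of that size.

## 4. Encoding Clauses by Data

### 4.1. Layouts and sites

A *layout* consists of a template, regions $P_i=H(\bar c_i)$ for $i\in[q]$ with rational or infinite offsets, and a set of *marked* faces. A *face* is a pair $(i,s)$ with $\bar c_i^s$ finite. It is *tight* at $\xi$ if $\xi\in P_i$ and $p^s(\xi)=\bar c_i^s$. It is *violated* at $\xi$ if $p^s(\xi)>\bar c_i^s$. A *pin* of $P_i$ is a point that lies in $P_i$, lies in no other region, and has at most one tight face.

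**Definition 8 (Sites).** Let the set $S$ of faces tight at $\xi$ be nonempty and consist of marked faces. We call $S$ the *scope* of $\xi$.

The point $\xi$ is a *negative site* if all faces of $S$ belong to one region $P_i$ and

- **(N1)** $\xi$ lies in some other region, and the indices of all such regions are on the same side of $i$;
- **(N2)** for every row $s$ with $(i,s)\notin S$, some pin $\zeta$ of $P_i$ has $p^s(\zeta)>p^s(\xi)$.

It is a *positive site* if

- **(P1)** every region containing $\xi$ has exactly one face in $S$;
- **(P2)** every other region whose index lies between two of theirs has a marked face violated at $\xi$.

Condition (N2) is what stops a region from cutting off the site with another row.

A layout is *ready* if every region has a pin, and every marked face is tight at some pin and forms by itself the scope of a negative site.

Give each marked face $\varphi$ a variable $u_\varphi\in\{0,\dots,n\}$. For thresholds $a_\varphi\in\{0,\dots,n+1\}$, the *negative* and *positive clauses* with scope $S$ are
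$$\bigvee_{\varphi\in S}(u_\varphi<a_\varphi)\qquad\text{and}\qquad\bigvee_{\varphi\in S}(u_\varphi\ge a_\varphi).$$
A clause is *supported* if $S$ is the scope of a site of the same sign and its rows are linearly independent.

The inequality $u+v\le n$ is equivalent to the $n$ negative clauses with thresholds $(a,n+1-a)$, $a\in[n]$. The positive clauses with these thresholds express $u+v\ge n$.

**Lemma 9 (Encoding).** Fix a ready layout and let $\epsilon=q$. For each $n$ there are $O(1)$ base data points, and two data points for each supported clause, with the following property. A set of supported clauses is satisfiable if and only if its data points, together with the base points, have a fit. Each point has $O(\log n)$-bit entries and is computed in $O(1)$ arithmetic operations.

The proof is in Appendix A. Rescaling the outputs gives any other positive tolerance.

### 4.2. Cones and pages

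A *page* on $[m]$ is a family of nonempty subsets of size at most three whose convex hulls are pairwise disjoint when $1,\dots,m$ are placed in order on a circle.

We call a region of a layout a *cone* if it has a negative site, its *apex*, whose scope $\varphi_1,\dots,\varphi_m$ has two properties. First, each $\varphi_s$ is tight at a pin. Second, in suitable rational linear coordinates its row is $(\nu_s,1,0,\dots,0)$, where $\nu_1,\dots,\nu_m\in\mathbb R^2$ are the vertices of a convex polygon, in order.

**Lemma 10 (Opening the apexes).** Choose a page for each cone. After a suitable, arbitrarily small change of the offsets, every member of these pages, and every singleton $\{\varphi_s\}$, is the scope of a negative site with independent rows. Any given finite collection of pins, and of sites with independent rows, persists with the same tight faces.

The proof is in Appendix B. In Appendix C, we apply it to explicit cones to obtain the next two lemmas. In both, each named region has $m$ distinguished marked faces, numbered $1,\dots,m$.

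**Lemma 11 (Layout in $\mathbb R^3$).** Let $q\ge3$, $m\ge6$ and $r=\max(1,\lfloor(q-1)/3\rfloor)$. Assign a page on $[m]$ to each symbol $A_i,B_i,C_i$, $i\in[r]$. There is a ready layout of $q$ regions in $\mathbb R^3$, with at most $3m$ rows, that includes regions $A_i,B_i,C_i$ and supports:

(a) negative clauses on each member of the page of each of these regions;

(b) positive clauses on the $s$-th faces of $A_i$ and $B_j$, and on the $s$-th faces of $C_i$ and $B_j$, for all $i,j,s$.

**Lemma 12 (Layout in $\mathbb R^4$).** Let $q\ge6$, $r=\lfloor q/6\rfloor$, and let $m\ge6$ be even. There is a ready layout of $q$ regions with template $[p';-p']$, where $p':\mathbb R^4\to\mathbb R^{4m}$ is injective. It includes regions $A_i^\pm,\tilde A_i^\pm$, $i\in[r]$, and supports:

(a) negative clauses on faces $s$ and $s+1$ of each of these regions, for odd $s$;

(b) positive clauses on the $s$-th faces of $A_i^+,A_i^-$, and on the $t$-th faces of $\tilde A_j^+,\tilde A_j^-$;

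(c) positive clauses on all four faces in (b), for all $i,j,s,t$.

### 4.3. The lower bound in three dimensions

For a set $U$ of vertices, let $\partial U$ be the set of edges with exactly one end in $U$. A graph on $N$ vertices is a *$c$-expander* if $|\partial U|\ge c|U|$ whenever $|U|\le N/2$.

**Problem 13 (Edge labelling).** Fix a graph $\Gamma$ and $M$ labels. For each vertex $v$ and each labelling of the edges at $v$, an input bit says whether that labelling is allowed. Decide whether some labelling of all edges is allowed at every vertex.

**Lemma 14.** Let $\Gamma$ be a $c$-expander with $N\ge2$ vertices and degrees at most $D$, and suppose that $\ell=\lfloor cN/12\rfloor\ge D$. For large $M$, every monotone circuit for Problem 13 has size at least $M^\ell$.

The proof is in Appendix D.

**Proof of Theorem 3.** Let $r$ be as in Lemma 11.

*Step 1: an expander with nested edges.* Bourgain and Yehudayoff (2013) give constants $\Delta,c_0>0$ such that, for every large $\mu$, there are $\Delta$ strictly increasing partial maps $\psi_t$ from $[\mu]$ to $[\mu]$ with
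$$\Big|\bigcup_t\psi_t(U)\Big|\ge(1+c_0)|U|\qquad\text{whenever }|U|\le\mu/2.$$
Let $G$ have vertices $1,\dots,\mu,\mu',\dots,1'$, in this order, and edges $\{g,g'\}$ and $\{g,\psi_t(g)'\}$. These edges form $\Delta+1$ matchings, each of which is nested.

Let $U=U_1\cup U_2'$ have at most $\mu$ vertices. The edges $\{g,g'\}$ give $|\partial U|\ge|U_1\triangle U_2|$. The neighbors of $U_1\cap U_2$ give $|\partial U|\ge c_0|U_1\cap U_2|-|U_1\triangle U_2|$. Hence $|U|\le(1+4/c_0)|\partial U|$.

Let $\Gamma$ be the Cartesian product of $G$ with a bounded-degree expander on $r$ vertices; for $r=1$, take $\Gamma=G$. The Laplacian gap of a product is the smaller of the two gaps. By the Cheeger inequalities (Hoory et al., 2006), $\Gamma$ is therefore a $c$-expander for an absolute $c>0$. It has $N=2\mu r$ vertices. Fix a proper edge coloring with an absolute number $D$ of colors.

*Step 2: clauses.* Use the labels $0,\dots,M-1$ and put $n=M^D-1$. Each vertex $v$ receives a *group* of $2D+2$ variables: $X_v,Y_{v,1},\dots,Y_{v,D}$, and a companion $\bar Z$ for each of these variables $Z$, with $Z+\bar Z=n$. The clause
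$$(X_v<a)\vee(\bar X_v<n-a) \tag{2}$$
then says that $X_v\ne a$.

For each $a$ and $t$, let $b$ be the $t$-th digit of $a$ in base $M$. Impose the two clauses obtained from (2) by adding the literal $Y_{v,t}<b+1$, respectively $\bar Y_{v,t}<n-b+1$. They force $Y_{v,t}$ to be the $t$-th digit of $X_v$.

For each edge $vv'$ of color $t$, we require $Y_{v,t}=Y_{v',t}$; this value is its label. To forbid a labelling at $v$, we add (2) for every $a$ whose digits give that labelling. The system is then equivalent to Problem 13.

Call the variables of each of the $r$ copies of $G$ a *unit*. List them group by group in the order of $G$, so that a unit has $m_0=4(D+1)\mu$ positions. Inside a unit, write the edge equalities as $Y_{v,t}+\bar Y_{v',t}=n$. Every scope inside a unit then lies in one group, or in two groups joined by one of the nested matchings. Classify the scopes by that matching, if any, and by the places they occupy in their groups. Each class is a page, so an absolute number $T$ of pages suffices. The remaining constraints equate variables at the same position of two units.

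*Step 3: from $T$ pages to three.* Let $m=2Tm_0$, and cut $[m]$ into $2T$ blocks. Odd blocks list the positions of a unit in increasing order, and even blocks in decreasing order. Represent unit $i$ by $A_i,B_i,C_i$, with variables $\mathsf a_{i,s},\mathsf b_{i,s},\mathsf c_{i,s}$. Impose, for all $t\in[T]$:

1. $\mathsf a_{i,s}+\mathsf a_{i,s'}\le n$ when $s,s'$ represent the same position in blocks $2t-1$ and $2t$.
2. $\mathsf b_{i,s}+\mathsf b_{i,s'}\le n$ when they represent the same position in blocks $2t$ and $2t+1$ (cyclically).
3. $\mathsf a_{i,s}+\mathsf b_{i,s}\ge n$ and $\mathsf c_{i,s}+\mathsf b_{i,s}\ge n$ for all $s$.
4. On block $2t-1$ of $\mathsf c_i$, the negative clauses of the unit's $t$-th page. On block $2t$, its positive clauses, with each literal $Z\ge a$ replaced by $\mathsf c_{i,s}<n+1-a$, where $s$ represents $Z$.

The scopes in each of items 1, 2 and 4 form a single page. Hence Lemma 11 supports all these clauses.

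Summing items 1 and 2 gives $\sum_s(\mathsf a_{i,s}+\mathsf b_{i,s})\le mn$. Together with item 3, this forces $\mathsf b_i=n-\mathsf a_i$ and equality in items 1 and 2. So $\mathsf a_i$ equals one assignment $Z$ of the unit on all odd blocks, and $n-Z$ on all even blocks. Moreover, $\mathsf c_i\ge\mathsf a_i$. Thus $\mathsf a_i$ also satisfies the negative clauses of item 4, which means that $Z$ satisfies the unit's clauses. Conversely, any such $Z$ gives a solution with $\mathsf c_i=\mathsf a_i$.

An equality between units $i$ and $j$ is expressed by $\mathsf a_{i,s}+\mathsf b_{j,s}\ge n$ and $\mathsf a_{j,s}+\mathsf b_{i,s}\ge n$, with $s$ in the first block.

*Step 4: the pool.* Take the largest $\mu$ with $3m\le h$, so that $N=\Theta(qh)$. Apply Lemma 9. The pool consists of the base points and the points of all clauses above, including every possible forbidding clause (2). Its size is $K=\Theta(M^D)$.

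Consider a monotone circuit for this pool. Set the inputs of the forbidding clauses according to which labellings are forbidden, and set all other inputs to $1$. The circuit now decides that no allowed labelling exists. Its De Morgan dual is a monotone circuit for Problem 13. If $h_0$ and $M$ are large, Lemma 14 bounds its size below by $M^\ell\ge K^{\ell/(2D)}$, where $\ell=\Theta(qh)$. ∎

### 4.4. The reduction from Clique

**Proof of Theorem 4.** Apply Lemma 12 with $m=2\lfloor h/16\rfloor$, and let the graph have vertices $0,\dots,n$. On the variables $u^\pm_s$ of each pair $A_i^\pm$, impose
$$u_s^++u_s^-\ge n\quad(\text{all }s),\qquad u_s^\pm+u_{s+1}^\pm\le n\quad(s\text{ odd}).$$
Summation shows that these are equalities. They leave the values $u_s^+$ for odd $s$ free. Over all $i$, this gives $k=rm/2$ free variables $X_1,\dots,X_k$, with companions $\bar X_\alpha=n-X_\alpha$. The regions $\tilde A_j^\pm$ similarly give $Y_1,\dots,Y_k$.

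By Lemma 12(c), the clause
$$(X_\alpha\ge a+1)\vee(\bar X_\alpha\ge n-a+1)\vee(Y_{\alpha'}\ge b+1)\vee(\bar Y_{\alpha'}\ge n-b+1)$$
is supported. It says that $(X_\alpha,Y_{\alpha'})\ne(a,b)$. For $\alpha=\alpha'$, include it whenever $a\ne b$. For $\alpha\ne\alpha'$, include it whenever $a=b$ or $ab$ is not an edge. The system is satisfiable exactly when there is a $k$-clique, so Lemma 9 proves (a).

Each data point is either always present, or present exactly when one particular edge is missing. The dual of a monotone circuit for the pool of all these points therefore computes $k$-Clique. For fixed $k\ge3$, this needs size $\Omega((n/\log n)^k)$ (Alon and Boppana, 1987), which proves (b).

For boxes, replace each input $x$ by $p'(x)$, padded with zeros to dimension $d\ge4m$. Boxes cut out the same subsets of the data as regions of $[p';-p']$. Since $p'$ is injective, affine functions give the same predictions before and after the replacement. ∎

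## Conclusion

In the worst case, the exponent $qh$ is optimal up to a constant factor for monotone circuits with three inputs and at least three pieces. Under the assumption of Corollary 5, the same holds for all algorithms with at least six pieces, for four inputs or for boxes. We have not determined the constant, nor shown that Theorems 6 and 7 are tight. The exponent of unrestricted algorithms in $\mathbb R^3$ also remains open.

## References

- N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
- E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *J. ACM* 48, 2001.
- G. O. Berger and S. Sankaranarayanan. Template-based piecewise affine regression. *L4DC*, PMLR 211, 2023. arXiv:2305.08686.
- J. Bourgain and A. Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* 23, 2013.
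- K. Bringmann, S. Kisfaludi-Bak, M. Pilipczuk and E. J. van Leeuwen. On geometric set cover for orthants. *ESA*, 2019.
- D. Cox, J. Little and H. Schenck. *Toric Varieties*. AMS, 2011.
- S. F. de Rezende and M. Vinyals. Lifting with colourful sunflowers. *CCC*, 2025.
- V. Dujmović, A. Sidiropoulos and D. R. Wood. Layouts of expander graphs. *Chicago J. Theoret. Comput. Sci.*, 2016.
- A. Garg, M. Göös, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. *STOC*, 2018.
- L. H. Herrera and P. Pérez-Lantero. Parameterized complexity of Boxes Class Cover. arXiv:2612.32886, 2026.
- S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. AMS* 43, 2006.
- F. Lauer. On the complexity of piecewise affine system identification. *Automatica* 62, 2015.
- R. Lipton and R. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36, 1979.
- S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang. Lifting with sunflowers. *ITCS*, 2022.
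- D. Marx. Efficient approximation schemes for geometric problems? *ESA*, 2005.

## Appendix A. Proof of the Encoding Lemma

Fix one site for each supported scope and sign. Fix also the pins required by readiness and by (N2), and $qd+1$ further pins of each region in general position. The latter exist because the pins without a tight face form a nonempty open set. All these points can be taken rational.

To give a point $x$ the *range* $[l,l']\subseteq[1,q]$, we use the two data points $(x,l+q)$ and $(x,l'-q)$. With $\epsilon=q$, a function fits both exactly when $f(x)\in[l,l']$. This extends the doubled points in the NP-hardness proof of Berger and Sankaranarayanan.

Let $\delta=\delta_0/(n+1)$. At a chosen site $\xi$ with scope $S$, take rational vectors $b_\varphi$ dual to the rows of $S$, and put
$$\xi(a)=\xi+\delta\sum_{\varphi\in S}a_\varphi b_\varphi.$$
The row of $\varphi$ has the value $\bar c_\varphi+\delta a_\varphi$ at this point. Choose the rational constant $\delta_0>0$ so small that all strict inequalities between offsets and row values at the chosen points, including those in (N2), survive these moves and any change of the offsets by at most $\delta_0$.

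The data are as follows.

- A negative clause of $P_i$ gives the point $\xi(a)$ with range $[1,i-1]$ or $[i+1,q]$, according to (N1).
- A positive clause gives $\xi(a)$, with the range spanned by the indices of the regions containing $\xi$.
- The base points are the chosen pins of each $P_i$, with range $\{i\}$, and the points of the clauses $u_\varphi<n+1$ for all marked $\varphi$.

*Proof of "only if".* Given a solution $u$, raise each marked offset by $\delta u_\varphi$ and let $f_i\equiv i$. Each pin stays in its own region only. The point of a negative clause of $P_i$ is outside $H_i$, because the clause holds. It stays in the other regions that contain $\xi$, and enters no new one. The point of a positive clause lies in the region of a satisfied literal, and in no region that missed $\xi$. So (1) holds.

*Proof of "if".* Take a fit. For each $i$, some piece contains $d+1$ affinely independent pins of $P_i$, so its function is the constant $i$. After renumbering, $f_i\equiv i$ for all $i$. Every point is thus covered, and only by regions with index in its range. In particular, $H_i=H(c_i)$ contains the chosen pins of $P_i$.

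Put $u_\varphi=\lfloor(c_\varphi-\bar c_\varphi)/\delta\rfloor$. The pin on $\varphi$ gives $u_\varphi\ge0$. The point of a negative clause of $P_i$ lies outside $H_i$. By (N2), it satisfies all rows outside $S$. Hence it violates a row of $S$, and the clause holds. The base clauses then show that $c_\varphi$ is finite and $u_\varphi\le n$.

Consequently, the regions in (P2) cannot contain the point of a positive clause. That point is covered by a region with a face $\varphi\in S$, which gives $u_\varphi\ge a_\varphi$. ∎

## Appendix B. Opening the Apexes

**Proof of Lemma 10.** After a small change of the offsets, independent equations still have a nearby solution. All other conditions on pins and sites are open. This proves persistence.

Consider one cone and its page. Take a nonzero rational affine function $\lambda$ vanishing on each side of the polygon, and one vanishing on each chord between two elements of the same member of the page. Put $\omega_s=\sum_\lambda|\lambda(\nu_s)|$.

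Let $S$ be a member of the page or a singleton. No $\lambda$ takes both signs on $\{\nu_s:s\in S\}$, because $|S|\le3$ and chords of different members do not cross. Let $\sigma_\lambda\in\{-1,0,1\}$ be the sign of $\sum_{s\in S}\lambda(\nu_s)$, and put $\lambda_S=\sum_\lambda\sigma_\lambda\lambda$. Then $\lambda_S(\nu_s)\le\omega_s$ for all $s$, with equality for $s\in S$.

For $s\notin S$, the inequality is strict. If $|S|\le2$, some $\lambda$ vanishes on the points of $S$ but not at $\nu_s$. If $|S|=3$, a side of that triangle strictly separates $\nu_s$ from the third vertex.

By the form of the rows, there is a vector $v_S$ on which the row of each $\varphi_s$ has the value $\lambda_S(\nu_s)$. Raise the offset of $\varphi_s$ by $\eta\omega_s$, for a small rational $\eta>0$. If $o$ is the apex, exactly the faces in $S$ are tight at $o+\eta v_S$. This point inherits (N1) from $o$, as well as (N2) for rows outside the scope of $o$. For $s\notin S$, the pin on $\varphi_s$ provides (N2). Finally, the rows of $S$ are independent because no three $\nu_s$ are collinear. ∎

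## Appendix C. Construction of the Layouts

Choose rational unit vectors $\nu_1,\dots,\nu_m\in\mathbb R^2$ in cyclic order, none horizontal, with consecutive angles below $\pi/2$. Put $\nu_s^\pm=\nu_s\pm\theta\nu_s^\perp$, where $\perp$ is rotation by $\pi/2$. For a small rational $\theta>0$, no $\nu_s^\pm$ is horizontal, and
$$\nu_s^\pm\cdot\nu_s=1,\qquad \nu_t^\pm\cdot\nu_s<1\ \ (t\ne s),\qquad \max_s\nu_s^\pm\cdot w\ge\|w\|/2\ \ (w\in\mathbb R^2). \tag{3}$$
In each case below, we exhibit cones, pins and sites. Lemma 10 then makes the layout ready and supplies the pages.

### C.1. Proof of Lemma 11 for three pieces

For $(w,z)\in\mathbb R^2\times\mathbb R$, define, in this order,
$$A_1=\{\nu_s^+\cdot w+z\le1\ \forall s\},\quad B_1=\{\nu_s^-\cdot w+z\le1\ \forall s\},\quad C_1=\{\nu_s\cdot w-z\le1\ \forall s\}.$$
Mark all $3m$ faces.

At $(\nu_s,0)$, exactly the three $s$-th faces are tight. Their determinant has absolute value $4\theta\neq0$. Nearby, we can thus keep any of them tight and violate the others. This gives pins on all faces, and the positive sites in (b). Condition (P2) is empty, since the indices are consecutive.

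The prospective apexes $(0,1)$ and $(0,-1)$ satisfy all $3m$ inequalities. The pin on the $s$-th face of one region violates the $s$-th faces of the other two. This proves (N2).

Now translate $B_1$ slightly upward, which preserves these properties. The apex of $A_1$ becomes interior to $B_1$ and $C_1$. The apex of $B_1$ is interior to $C_1$ and outside $A_1$. The apex of $C_1$ is interior to $A_1$ and $B_1$. So (N1) holds, and all three regions are cones. ∎

### C.2. Proof of Lemma 11 for at least four pieces

Here $(x,y,z)$ denotes the input. Put $L=8qm^2$. For $\sigma=\pm1$ and $i\ge1$, let
$$t_i^\sigma=\sigma x+L(i-y),\qquad P_i^\sigma=\{t_i^\sigma+2sz-s^2y\le0\ \ \forall s\in[m],\quad t_i^\sigma\ge-L/2\}.$$
We call the last face the *wall*.

Use $P_1^-,\dots,P_r^-$ as the $B_i$. Use also $P_1^+,\dots,P^+_{q-1-r}$, of which $2r$ serve as the $A_i$ and $C_i$; any others get the empty page. Mark all their faces. The last region is $P_q=\{y\le1/(4L)\}$, and the origin is a pin of it. The rows do not depend on $i$, so there are $2m+3\le3m$ of them.

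*Pins and negative sites.* Fix $P_i^\sigma$ and use the coordinates $(t,y,z)$, with $t=t_i^\sigma$. Consider a point with
$$-L/2\le t\le0,\qquad 0\le y\le1/2,\qquad z\ge-1.$$
Every other $t_j^{\sigma'}$ is at most $-L$ or at least $L/2$ there. So the point violates the wall or the first face of every other $P_j^{\sigma'}$.

With $\bar y=1/(2L)$, it follows that
$$\zeta_s=(-s^2\bar y,\ \bar y,\ s\bar y)\qquad\text{and}\qquad\zeta_0=(-L/2,\ \bar y,\ 0)$$
are pins on face $s$ and on the wall, respectively. Indeed, the left side of face $s'$ equals $-(s-s')^2\bar y$ at $\zeta_s$.

Exactly the faces $1,\dots,m$ are tight at $o=(0,0,0)$, and only the wall is tight at $o'=(-L/2,0,-1)$. Both points are interior to $P_q$, so (N1) holds. The table lists all rows, up to additive constants, and verifies (N2).

| Row | Value at $o$ | Value at $o'$ | Value at a pin |
|---|---|---|---|
| $t+2sz-s^2y$ | in the scope | $-L/2-2s$ | $0$ at $\zeta_s$ |
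| $-t$ | $0$ | in the scope | $L/2$ at $\zeta_0$ |
| $-t+2sz-(2L+s^2)y$ | $0$ | $L/2-2s$ | above $L/2-2$ at $\zeta_0$ |
| $t+2Ly$ | $0$ | $-L/2$ | positive at $\zeta_1$ |
| $y$ | $0$ | $0$ | positive at $\zeta_0$ |

Thus $P_i^\sigma$ is a cone with apex $o$, and $o'$ is a negative site for its wall.

*Positive sites.* Given $i,j,s$, take the point with
$$y=\frac{L(i+j)}{2(L-s^2)}\in[1,2q],\qquad z=sy,\qquad t_i^+=-s^2y.$$
There $t_j^-=-s^2y>-L/2$ as well. So the point lies in $P_i^+$ and $P_j^-$, and exactly their $s$-th faces are tight. These two rows are independent. Every other $t^\sigma_{i'}$ differs from $-s^2y$ by a nonzero multiple of $L$, so the wall or the $s$-th face of that region is violated. The point is also outside $P_q$. It is therefore a positive site. ∎

### C.3. Proof of Lemma 12

Write the input as $(w,\tilde w)\in\mathbb R^2\times\mathbb R^2$. Put $o_i=(10i,0)$ and $\rho=1-\kappa\tilde w_1$, for a small rational $\kappa>0$. For $i\in[r]$, define
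$$A_i^\pm=\{\nu_s^\pm\cdot(w-o_i)\le\rho\ \ \forall s\},\qquad B_i=\{\nu_s^+\cdot(w-o_i)\ge\rho-\tfrac12\ \ \forall s\}.$$
Define $\tilde A_i^\pm,\tilde B_i$ by exchanging $w$ and $\tilde w$. Add $B_{r+1},B_{r+2},\dots$ until there are $q$ regions.

Number all $A$- and $\tilde A$-regions first, each "$+$" region before its "$-$" partner, and mark their faces. The rows of $p'$ are $\nu_s^\pm\cdot w+\kappa\tilde w_1$ and $\nu_s^\pm\cdot\tilde w+\kappa w_1$. By (3),
$$A_i^\pm\subseteq\{\|w-o_i\|\le2\rho\},\qquad B_i\subseteq\{\|w-o_i\|\le1-2\rho\}.$$

*Sites for (c).* When $\kappa=0$, the point $(o_i+\nu_s,\ o_j+\nu_t)$ lies only in $A_i^\pm$ and $\tilde A_j^\pm$. Exactly the four required faces are tight, and their rows are independent. Such a point therefore exists for all small $\kappa$. It satisfies (P2) by the numbering. The independence also shows that $p'$ is injective.

*Sites for (b), and pins.* We treat the regions without a tilde; the others are symmetric. For small $\kappa$, a point with $\|w\|\le10(r+6)$ and $|\tilde w_2|\ge5$ lies in no region with a tilde. Hence $(o_i,(3/(2\kappa),5))$ is a pin of $B_i$. Likewise, for every $|\tau|\ge5$, the point $(o_i+\nu_s,(0,\tau))$ is a positive site for (b). Arbitrarily close to it, each of $A_i^\pm$ has a pin on its $s$-th face that violates the $s$-th face of its partner.

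*Apexes.* All faces of $A_i^\pm$ are tight at $(o_i,(1/\kappa,5))$. We check (N2) there for three kinds of rows.

- A row of the partner is tight at this point and violated at one of the pins above.
- The row $-(\nu_t^\pm\cdot w+\kappa\tilde w_1)$ is larger at a pin with $s\ne t$, by (3).
- Each remaining row has a nonzero coefficient of $\tilde w_2$, so it is larger at a pin with $\tau$ large and of the right sign.

Finally, raise all offsets of $A_i^-$ by the same small amount. The apex of $A_i^+$ is then interior to $A_i^-$ and $B_i$, and the apex of $A_i^-$ is interior to $B_i$. Neither lies in any further region. So (N1) holds, and the $A_i^\pm$ are cones. The page $\{\{s,s+1\}:s\text{ odd}\}$ gives (a). ∎

## Appendix D. Monotone Complexity of Edge Labelling

**Proof of Lemma 14.** Let $E$ be the edge set and $k=|E|$. Expansion gives $k>\ell$.

*Parity constraints.* This step is the standard width argument for Tseitin formulas (cf. Ben-Sasson and Wigderson, 2001). Choose charges $\chi(v)\in\mathbb F_2$ with sum $1$. For $J\subseteq E$ with $|J|\le3\ell$, call $z\in\mathbb F_2^J$ *admissible* if
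$$\sum_{e\in\partial U}z_e=\sum_{v\in U}\chi(v)\qquad\text{whenever }|U|\le N/2\text{ and }\partial U\subseteq J.$$
Each such $U$ has $|U|\le3\ell/c\le N/4$. The empty assignment is admissible, and so is every restriction of an admissible one.

If $|J|<3\ell$, an admissible $z$ extends admissibly to any further edge. Indeed, two sets $U,U'$ that constrain the new value demand the same value, because $U\triangle U'$ has at most $N/2$ vertices and its boundary lies in $J$.

*Test inputs.* Identify a labelling $\lambda\in[M]^E$ with the input that allows only its restrictions. This input is accepted. Identify a family $\tau=(\tau_e:[M]\to\mathbb F_2)_{e\in E}$ with the input that allows $a$ at $v$ exactly when $\sum_{e\ni v}\tau_e(a_e)=\chi(v)$. This input is rejected, because the charges sum to $1$. For a full or partial labelling $\lambda$, write $\tau(\lambda)=(\tau_e(\lambda_e))_e$.

Suppose that a monotone circuit has fewer than $M^\ell$ gates. Put $\eta=M^{-\ell}(2M+1)^{-k}$, and choose $R=O(\log M)$ with $(1-2^{-k})^R<\eta$. A *sunflower* is a set of $R$ labellings that agree on a *kernel* $J$, with $|J|\le\ell$, and pairwise differ on every other edge.

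A set of labellings without a sunflower has at most $(kR)^{\ell+1}M^{k-\ell-1}$ elements. To see this, consider a subfamily that agrees on a set $J$ with $|J|\le\ell$. A maximal collection of its members that pairwise differ on every edge outside $J$ has size below $R$. Every member agrees with one of these on a further edge. So the subfamily splits into at most $kR$ classes, each agreeing on one more edge. Start from $J=\emptyset$ and split $\ell+1$ times.

*Cleaning.* Start with the set $\mathcal X$ of all labellings and the set $\mathcal Y$ of all families $\tau$. For a gate $g$, let $\mathcal X_g$ be the current elements of $\mathcal X$ that it accepts, and $\mathcal Y_g$ the current elements of $\mathcal Y$ that it rejects.

While some $\lambda\in\mathcal X_g$ belongs to no sunflower in $\mathcal X_g$, delete it from $\mathcal X$. The elements deleted because of one gate contain no sunflower, as one sees from its first deleted member. In total, at most $(kR)^{\ell+1}M^{k-1}<M^k/2$ elements are deleted.

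While some set $\{\tau\in\mathcal Y_g:\tau(\alpha)=z\}$, with $\alpha$ a partial labelling, is nonempty and has density below $\eta$ among all families, delete it from $\mathcal Y$. There are fewer than $1/\eta$ triples $(g,\alpha,z)$, and each is used at most once. So $\mathcal Y$ remains nonempty.

*Main step.* Call $g$ *active* if $\mathcal X_g$ contains a sunflower, with kernel $J$ and common part $\alpha$, such that $z=\tau(\alpha)$ is admissible for some $\tau\in\mathcal Y_g$. The output gate is active: since $|\mathcal X|>kRM^{k-1}$, the splitting argument gives a sunflower with empty kernel. Constant gates are not active.

Let $g$ be active. The set $\mathcal Y'=\{\tau\in\mathcal Y_g:\tau(\alpha)=z\}$ has density at least $\eta$. For some member $\lambda$ of the sunflower, the vectors $\tau(\lambda)$, $\tau\in\mathcal Y'$, include every extension of $z$ to $E$. Otherwise, each member would miss some pattern outside $J$. Then $\mathcal Y'$ would avoid $R$ independent events of probability at least $2^{-k}$ each, and so have density below $\eta$.

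Suppose that $g$ is the input bit of a labelling $a$ at $v$. Then $\lambda$ restricts to $a$. Extend $z$ admissibly to the edges at $v$, and choose $\tau\in\mathcal Y'$ such that $\tau(\lambda)$ agrees with this extension. Admissibility for $U=\{v\}$ says that $\tau$ allows $a$, which contradicts $\tau\in\mathcal Y_g$.

So $g$ is an AND or OR gate. For each predecessor $g'$ that accepts $\lambda$, choose a sunflower in $\mathcal X_{g'}$ containing $\lambda$. Extend $z$ admissibly to their kernels, using at most $3\ell$ edges in all. Choose $\tau\in\mathcal Y'$ such that $\tau(\lambda)$ agrees with this extension. Since $g$ accepts $\lambda$ and rejects $\tau$, so does one of its predecessors, and that predecessor is active.

Thus every active gate has an active predecessor. This is impossible in a finite circuit. ∎

## Appendix E. Proofs of the Upper Bounds

The affine functions that fit a given subset of the data form a polyhedron. If it is nonempty, a minimal face is the solution set of at most $d+1$ equations $f(x_k)=y_k\pm\epsilon$. Choosing one solution of each consistent system of this form gives $O(K^{d+1})$ candidate functions, and we enumerate $f_1,\dots,f_q$ among them.

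We may also assume that each offset of row $s$ is one of the values $p^s(x_k)$. Indeed, each region can be shrunk to its data, and a piece without data can be replaced by a copy of another.

For the circuit bounds, compute the candidates from the whole pool. Every test below that depends on the selected points then says that certain points are absent. Both algorithms combine such tests by AND and OR. Their De Morgan duals are monotone circuits in the sense of Definition 2.

**Proof of Theorem 6.** Choose coordinates in which distinct inputs have distinct abscissae $a_1<a_2<\cdots$ and no face is vertical. There are at most $hK$ candidate lines, each of which bounds a region from above or from below.

A *state* gives one upper and one lower line to each region, omitting a kind that the template lacks. It is *valid at $a_j$* if (1) holds for the data at that abscissa, where membership in a region means satisfying its two inequalities. States at $a_j$ and $a_{j+1}$ are *compatible* if the upper lines $l,l'$ of each region satisfy
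$$l(a_j)\le l'(a_j),\qquad l(a_{j+1})\ge l'(a_{j+1}),$$
and the lower lines satisfy the reverse inequalities.

A fit gives a sequence of valid, compatible states: take the lowest upper line and the highest lower line at each abscissa.

Conversely, let $l_1,l_2,\dots$ be the upper lines of one region in such a sequence. The affine function $l_{j+1}-l_j$ is nonnegative on $(-\infty,a_j]$ and nonpositive on $[a_{j+1},\infty)$. Telescoping shows that $l_j$ is the lowest of these lines at $a_j$. The lower lines behave symmetrically. So the intersection of the chosen halfplanes is a template region containing exactly the data prescribed by the states.

It remains to search for a path through at most $K$ layers of $O((hK)^{2q})$ states, for each of the $O(K^{3q})$ choices of functions. This takes time $O(K^{7q+1})$. ∎

**Proof of Theorem 7.** Fix $f_1,f_2$, and reject this choice if some point fits neither. Call a point *exclusive to $i$* if only $f_i$ fits it. Let $\Sigma$ be a tetrahedron, with fixed normals, containing all inputs in its interior. Two regions give a fit exactly when:

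1. the points exclusive to $i$ satisfy every inequality of $H_i$;
2. no point violates both an inequality of $H_1$ and one of $H_2$;
3. $Q=H_1\cap H_2\cap\Sigma$ contains no exclusive point.

Raise the candidate offsets of each row, including those of $\Sigma$, by a generic infinitesimal. This changes no membership, and planes of distinct, linearly dependent rows no longer have a common point. Dropping an inequality of $H_1$ or $H_2$ that is redundant for $Q$ preserves conditions 1–3.

If $Q$ is empty, four inequalities suffice by Helly's theorem, and we try all choices. Otherwise, $Q$ is a simple polytope with at most $h+4$ facets. We enumerate its normal fan and the owner ($H_1$, $H_2$ or $\Sigma$) of each facet. The normals are fixed, so the number of choices does not depend on $K$.

Give each vertex of $Q$ a variable with $O(K^3)$ values, namely its three offsets. Require adjacent vertices to agree on their two shared offsets, so that each facet has a single offset. Require also that each vertex strictly satisfy the third inequality of each neighbor. These conditions hold exactly when the offsets define a polytope with the chosen fan, because a piecewise linear function on a complete fan is strictly convex if and only if it is so across each wall (Cox et al., 2011, §6.1).

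Condition 1 concerns single facets. For condition 2, the facets violated by a point are connected under adjacency, since they correspond to the vertices of the polar polytope in an open halfspace. For a data point, none of them belongs to $\Sigma$. It therefore suffices to check adjacent facets, which share a vertex.

For condition 3, triangulate the facets by diagonals and fix a vertex $v_0$. Then $Q$ is the union of the possibly flat tetrahedra spanned by $v_0$ and the triangles, and we check each of them.

Apart from $v_0$, every constraint thus involves a vertex, an edge or a triangle of one planar graph on $O(h)$ vertices. This graph has treewidth $O(\sqrt h)$ by the planar separator theorem (Lipton and Tarjan, 1979). Dynamic programming on a tree decomposition, with $v_0$ added to every bag, takes time $K^{O(\sqrt h)}$. ∎
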